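# Positive Definiteness and Density of Dot Product Kernels on Subanalytic Sets and Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the density problem for dot product kernels $K(x,y)=\sum_j a_j(x\cdot y)^j$ on every compact subanalytic set $X\subset\mathbb R^n$, of any dimension and with any singularities. The reproducing kernel Hilbert space is dense in $C(X)$ if and only if $K$ is positive definite on $X$ and its exponents satisfy Müntz's condition along the radial segments of $X$. If $X$ has no such segment, positive definiteness is equivalent to density, however sparse the exponents are. The same equivalence holds on smooth manifolds having finite contact with rays, and on symmetric Dini smooth star-like surfaces. On these surfaces a bounded number of homogeneous polynomials suffices for uniform approximation. On analytic ones we determine the approximation error and show that geometric gaps between exponents do not change its order. Two constructions show that the contact and Dini conditions cannot be dropped.

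## 1. Introduction

A kernel method looks for a regression function in the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ of a Mercer kernel $K$ on a compact set $X$. To approximate every continuous target, it needs $\mathcal H_K$ to be dense in $C(X)$. To fit every finite sample, it needs only that $K$ be *positive definite*, which here means that all Gram matrices at distinct points are nonsingular. Zhou [1] compared the two properties. Density implies positive definiteness, and the converse fails even for a dot product kernel on $[0,1]$ [1, Corollary 7 and Example 22]. We identify the geometric cause of this failure.

**Definition 1.** Let $X\subset\mathbb R^n$ be compact. A *dot product kernel* on $X$ is
$$K(x,y)=\sum_{j=0}^\infty a_j(x\cdot y)^j,\qquad a_j\ge0,\qquad \sum_j a_j\max_{x\in X}|x|^{2j}<\infty. \tag{1}$$
Put $J=\{j:a_j>0\}$, and let $J^+$ and $J^-$ be the sets of its even and odd elements. Sums of $1/j$ always omit $j=0$.

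Let $S$ be the unit sphere. A *radial segment* is a set $\{t\xi:a\le t\le b\}$ with $\xi\in S$ and $0<a<b$. For an even function $Q\in C(S)$, the set
$$X_Q=\{e^{Q(\xi)}\xi:\xi\in S\} \tag{2}$$
is a *symmetric star-like surface*.

Positive definiteness of (1) is well understood. It holds on every $X$ when $0\in J$ and both $J^\pm$ are infinite [2, 3]. Density holds on every $X$ when all $a_j$ are positive [4, 5], and more generally when $0\in J$ and $\sum1/j$ diverges over both $J^\pm$; see [2, 6]. On $[0,1]$, Müntz's condition is necessary [1, Corollary 21].

Data, however, are often modelled as lying on a set of lower dimension, and there far fewer exponents may suffice. On Euclidean spheres, positive definiteness of (1) is equivalent to density [7]. Colbrook [8] recently proved Kroó's conjecture, after work of Benko and Kroó [9], Varjú [10] and others: on the boundary of an origin-symmetric convex body, every continuous function is a uniform limit of sums of two homogeneous polynomials of degrees $N$ and $N+1$. This gives the same equivalence on those surfaces. Without convexity, approximation by two homogeneous polynomials can fail [11, 12]. To our knowledge, no criterion for density in terms of $J$ was known even on general analytic star-like curves.

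Our first aim is such a criterion for three classes of compact sets.

**(a)** *Subanalytic sets* [13]. These include all compact semialgebraic sets and real analytic submanifolds. They also include the image of a cube under any neural network with ReLU or real analytic activations.

**(b)** *Sets having finite contact with rays.* This means that $0\notin X$ and that near each $x\in X$ there is a $C^\infty$ function $F$ vanishing on $X$ such that $t\mapsto F(tx)$ has a zero of finite order at $t=1$. An example is a finite union of compact $C^\infty$ submanifolds of $\mathbb R^n\setminus\{0\}$ to which no ray from the origin is tangent to infinite order.

**(c)** *Subsets of a surface $X_Q$ with $Q$ Dini smooth.* A function on $S$ is *Dini smooth* if it is the restriction of a $C^1$ function on $\mathbb R^n$ whose gradient has a modulus of continuity $\omega$ with $\int_0^1\omega(t)\,dt/t<\infty$.

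**Theorem 2.** *Let $X$ belong to one of the classes* (a)–(c), *and let $K$ be given by* (1). *Then $\mathcal H_K$ is dense in $C(X)$ if and only if the following conditions hold.*

1. *$K$ is positive definite on $X$.*
2. *If $X$ contains a radial segment, then $\sum_{j\in J}1/j=\infty$.*
3. *If $X\cap(-X)$ contains a radial segment, then $\sum_{j\in J^+}1/j=\sum_{j\in J^-}1/j=\infty$.*

Thus, within these classes, the one-dimensional obstruction behind [1, Example 22] is the only one. Sections 2–4 contain the proof, which does not use the results on convex surfaces. Section 6 shows that the theorem fails for general $C^\infty$ arcs, and for star-like curves under any smoothness condition on $Q'$ weaker than Dini's.

Our second aim concerns the approximation error of [1, 14],
$$I(f,R)=\inf_{\|g\|_K\le R}\|f-g\|_{C(X)}. \tag{3}$$
For dot product kernels, the approach outlined in [1] requires all $a_j$ to be positive. In Section 5 we obtain two-sided bounds that allow geometric gaps. The kernel of [1, Example 22] illustrates both results.

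**Example 3.** On the closed unit ball of $\mathbb R^n$, $n\ge2$, let
$$K(x,y)=1+\sum_{k=1}^\infty2^{-k}\sum_{m=0}^{k-1}(x\cdot y)^{2^k+m}. \tag{4}$$
For a compact subanalytic subset $X$ of the ball, $\mathcal H_K$ is dense in $C(X)$ if and only if $X$ contains no radial segment. If $X=X_Q$ lies in the open ball, $Q$ is real analytic, and $s>0$ is not an integer, then
$$I(f,R)=O\big((\log R)^{-s}\big)\quad\Longleftrightarrow\quad f\in C^s(X). \tag{5}$$

## 2. Weighted Polynomials on the Sphere

Write $\Pi_D$ for the real polynomials of degree at most $D$, $\mathcal P_j$ for the homogeneous ones of degree $j$, and $\mathcal P_J$ for the span of all $\mathcal P_j$ with $j\in J$. The supremum norm on a set $E$ is $\|\cdot\|_E$; it is zero if $E$ is empty. Put $\theta(x)=x/|x|$ and $e_D(F)=\min_{p\in\Pi_D}\|F-p\|_S$. Measures are finite signed Borel measures.

We use three classical facts.

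**(J)** Jackson's theorem [15]: if $F$ is Dini smooth, then $\sum_i2^ie_{2^i}(F)<\infty$. If $F\in C^\infty$, then $e_D(F)=O(D^{-A})$ for every $A$.

**(B)** Bernstein's theorem (see [16]): for each neighborhood $\Omega$ of $S$ in $\mathbb C^n$ there are $c,C>0$ such that $e_D(F)\le Ce^{-cD}\|F\|_\Omega$ whenever $F$ is holomorphic on $\Omega$ and real on $S$.

**(M)** The theorems of Müntz and Clarkson–Erdős–Schwartz [17, 18]: let $\Lambda\subset\mathbb Z_+$. If $\sum_{j\in\Lambda}1/j=\infty$, then $1$ and the powers $t^j$, $j\in\Lambda$, span a dense subspace of $C[0,b]$. If the sum is finite and $0<a<b'<b$, there is a constant $C$ such that every polynomial $p=\sum_{j\in\Lambda}c_jt^j$ satisfies
$$|c_j|\le C\,(b')^{-j}\|p\|_{[a,b]},\qquad j\in\Lambda. \tag{6}$$
In particular, these polynomials are then not dense in $C[a,b]$.

For a function $F$ on $S$ and $\rho>1$, define
$$\|F\|_*=\inf\sum_{k\ge0}(1+k)\|p_k\|_S,\qquad \|F\|_\rho=\inf\sum_{k\ge0}\rho^k\|p_k\|_S, \tag{7}$$
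where the infima run over all representations $F=\sum_kp_k$ with $p_k\in\Pi_k$. Both weights are submultiplicative. So these norms define Banach algebras $\mathcal A_*$ and $\mathcal A_\rho$, in which polynomials are dense, and both norms dominate $\|\cdot\|_S$. By (J), Dini smooth functions lie in $\mathcal A_*$. By (B), each real analytic function on $S$ lies in some $\mathcal A_\rho$.

Let $g$ belong to either algebra. Approximating $e^g$ and using the power series of the logarithm, we see that
$$\text{there are polynomials }U>0\text{ on }S\text{ for which }\log U-g\text{ has arbitrarily small norm.} \tag{8}$$
If $g$ is even, $U$ can be taken even.

For $v\in C(S)$, let $\operatorname{cost}(v)$ be the infimum of $\limsup_N(\deg q_N)/N$ over all sequences of polynomials with $e^{-Nv}q_N\to1$ uniformly on $S$. The cost is subadditive and vanishes on constants. To bound it we use Taylor sums of the exponential, a familiar device in weighted approximation (see [19] for that theory).

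**Lemma 4.** *If $p$ is a polynomial that is positive on $S$ and $\beta>0$, then $\operatorname{cost}(\beta\log p)\le\beta\deg p$. If $v\in\mathcal A_*$, then*
$$\operatorname{cost}(v)\le32\|v\|_*. \tag{9}$$

*Proof.* The family $\{p^t:0\le t\le1\}$ is compact in $C(S)$ and bounded away from zero. Multiplying $p^{\lfloor\beta N\rfloor}$ by a best approximation to $p^{\beta N-\lfloor\beta N\rfloor}$ from $\Pi_{\sqrt N}$ proves the first statement.

For the second, group a representation in (7) dyadically. This gives $v=\sum_{i\ge0}v_i$ with $\deg v_i<2^{i+1}$ and $\sum_i2^ib_i\le2\|v\|_*$, where $b_i=\|v_i\|_S$. Let $T_d(y)=\sum_{k<d}y^k/k!$. For real $y$ with $|y|\le d/8$,
$$|e^{-y}T_d(y)-1|\le e^{|y|}\frac{|y|^d}{d!}\le e^{d/8}(e/8)^d\le e^{-d/2}. \tag{10}$$
Fix an integer $L\ge1$. For $N\ge L^2$, let $I$ be the largest integer with $2^I\le N/L^2$, and set
$$q_N=\prod_{i=0}^IT_{d_i}(Nv_i),\qquad d_i=\lceil8Nb_i\rceil+L+I-i.$$
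By (10), the relative errors of the factors add up to at most $3e^{-L/2}$. The omitted part of $Nv$ is bounded by $N\sum_{i>I}b_i\le L^2\sum_{i>I}2^ib_i$, which tends to zero as $N\to\infty$. Finally,
$$\deg q_N\le\sum_{i\le I}2^{i+1}(8Nb_i+L+I-i)\le32N\|v\|_*+8N/L.$$
Letting $L$ tend to infinity slowly enough with $N$ proves (9). □

The next lemma flattens $t^N$ near $t=1$ with a factor of small degree. It is an elementary case of Lorentz's approximation by incomplete polynomials [20].

**Lemma 5.** *Let $0<\tau\le1$ and $\kappa=18^{-1/\tau}$. For each $N\ge1$ there is a univariate polynomial $B_N$ of degree at most $l=\lceil\tau N\rceil$ such that $\chi_N(t)=t^NB_N(t)$ satisfies*
$$0\le\chi_N\le1\ \text{ on }[0,1],\qquad|\chi_N-1|\le2^{-N}\ \text{ on }[1-\kappa,1+\kappa], \tag{11}$$
*and*
$$\|B_N\|_{[0,M]}\le(2eM/\tau)^l,\qquad M\ge1. \tag{12}$$

*Proof.* Take $B_N(t)=\sum_{i\le l}\binom{N+l}{i}(1-t)^it^{l-i}$. Then $\chi_N$ is a partial sum of the binomial expansion of $((1-t)+t)^{N+l}=1$, which gives the first bound. For $|t-1|\le\kappa$, the remaining terms contribute at most $\kappa^l3^{N+l}\le(9\kappa^\tau)^N=2^{-N}$. The bound (12) follows from $\sum_{i\le l}\binom{N+l}{i}\le(e(N+l)/l)^l$. □

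## 3. Radially Tame Sets

The following property is all that we need from the geometry of $X$.

**Definition 6.** A compact set $X\subset\mathbb R^n$ is *radially tame* if there are relatively closed subsets
$$\emptyset=X_0\subset X_1\subset\dots\subset X_k=X\setminus\{0\}$$
with the following property. For each $d\ge1$ and each $x_0\in X_d\setminus X_{d-1}$ there are an open neighborhood $W\subset\mathbb R^n\setminus\{0\}$ of $x_0$, a Dini smooth function $g$, a function $\zeta\in C^\infty(\mathbb R^n)$ and a number $\alpha>0$ such that
$$\zeta\circ\theta=0\ \text{ on }X_d\cap W,\qquad\big|\log|x|-g(\theta(x))\big|\le|\zeta(\theta(x))|^\alpha\ \text{ on }X\cap W. \tag{13}$$

A constant factor in the inequality can be absorbed into $\zeta$. By means of a cutoff, it is enough to define $g$ and $\zeta$ near $\theta(x_0)$. Compact subsets of radially tame sets are radially tame. Finite sets and Dini smooth surfaces $X_Q$ are radially tame with $k=1$ and $\zeta=0$.

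**Proposition 7.** *A compact set having finite contact with rays is radially tame.*

*Proof.* We use the hypersurface of maximal contact, as in resolution of singularities. For $x\in X$, let $\nu(x)\ge1$ be the least order of the zero of $t\mapsto F(tx)$ at $t=1$, taken over all smooth $F$ that vanish on $X$ near $x$. The function $\nu$ is finite and upper semicontinuous, so it has a maximum $k$. Put $X_d=\{x\in X:\nu(x)>k-d\}$.

Let $x_0\in X_d\setminus X_{d-1}$, let $m=\nu(x_0)=k-d+1$, and let $F$ realize this order. Set $\Phi(t,\xi)=F(e^t\xi)$ near $(\log|x_0|,\theta(x_0))$. At that point $\partial_t^{m-1}\Phi=0$ and $\partial_t^m\Phi\ne0$. Hence the equation $\partial_t^{m-1}\Phi=0$ locally defines a smooth graph $t=g(\xi)$. Put
$$\zeta(\xi)=\sum_{i<m}\big(\partial_t^i\Phi(g(\xi),\xi)\big)^2.$$

If $x\in X_d$ is near $x_0$, then $F$ vanishes to order at least $m$ along the ray at $x$. Therefore $\log|x|=g(\theta(x))$ and $\zeta(\theta(x))=0$.

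For any $x\in X$ near $x_0$ we have $\Phi(\log|x|,\theta(x))=0$. Taylor's formula in $t$ about $g(\theta(x))$, with remainder of order $m$, then gives
$$\big|\log|x|-g(\theta(x))\big|^m\le C\,\zeta(\theta(x))^{1/2}.$$
This proves (13). □

For the next proof we recall the following from [13, 21]. Globally subanalytic sets form an o-minimal structure, which contains all semialgebraic sets and all compact subanalytic sets. Any finite family of them admits a compatible cylindrical decomposition into finitely many analytic cells. The frontier $\overline C\setminus C$ of a cell is closed and has smaller dimension than $C$. Finally, Łojasiewicz's inequality holds: if $u$ and $v$ are continuous subanalytic functions on a compact subanalytic set, and $u$ vanishes wherever $v$ does, then $|u|\le C|v|^\alpha$ for some $C,\alpha>0$.

**Proposition 8.** *A compact subanalytic set without radial segments is radially tame.*

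*Proof.* The set $Z=\{(\theta(x),|x|):x\in X\setminus\{0\}\}\subset\mathbb R^n\times\mathbb R$ is globally subanalytic. Its fibers over $\mathbb R^n$ contain no interval, so they are finite.

Given a nonempty closed subanalytic set $T\subset S$, take an analytic cell decomposition compatible with $Z$ and $T\times\mathbb R$. Among the base cells contained in $T$, take the closures of those of dimension less than $\dim T$ and the frontiers of the others. Their union $T'\subset T$ is closed, and $\dim T'<\dim T$. Near each point of $T\setminus T'$, the set $T$ coincides with one cell, which is an analytic manifold. Over this cell, $Z$ is a finite union of disjoint graphs of positive analytic functions.

Iterating from $T=S$ gives closed sets $S=T_k\supset\dots\supset T_0=\emptyset$ with $T_{d-1}=T_d'$. Put $X_d=\{x\in X\setminus\{0\}:\theta(x)\in T_d\}$.

Near $x_0\in X_d\setminus X_{d-1}$, the set $X_d$ is a single graph $|x|=r(\theta(x))$ over $T_d$. Extend $\log r$ to an analytic function $g$ near $\theta(x_0)$ in $\mathbb R^n$. Let $\zeta=\operatorname{dist}(\cdot,T_d)^2$, which is also analytic there. On the intersection of $X$ with a small closed ball about $x_0$, the function $\log|x|-g(\theta(x))$ vanishes wherever $\zeta(\theta(x))$ does. Łojasiewicz's inequality yields (13). □

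## 4. From Positive Definiteness to Density

The main step is a uniqueness theorem for measures. A single high degree cannot in general approximate functions on all of $X$. We show that it does so on some relatively open part of any given closed subset, and we apply this to the support of the measure.

**Theorem 9.** *Let $X\subset\mathbb R^n$ be compact, let $\Lambda$ be an infinite set of positive integers, and let $\mu$ be a measure on $X\setminus\{0\}$ such that*
$$\int|x|^Np(\theta(x))\,d\mu(x)=0,\qquad N\in\Lambda,\quad p\in\Pi_N. \tag{14}$$
*If $\sum_{N\in\Lambda}1/N=\infty$, or if $X$ is radially tame, then $\mu=0$.*

*Proof.* Suppose first that the series diverges. For a fixed polynomial $p$, the image of $(p\circ\theta)\mu$ under $x\mapsto|x|$ is a measure on some interval $(0,b]$. It annihilates $t^N$ for all large $N\in\Lambda$, so it is zero by (M). Products $\varphi(t)p(\xi)$ with $\varphi$ continuous span a dense subspace of $C([0,b]\times S)$. Hence $\mu=0$.

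Now let $X$ be radially tame and suppose that $\mu\ne0$. Let $E$ be the support of $\mu$ in $X\setminus\{0\}$, and put $E_d=E\cap X_d$. For $N\ge1$ write
$$\mathcal W_N=\{|x|^Np(\theta(x)):p\in\Pi_N\}.$$
These functions tend to zero at the origin. Let $d$ be the least index for which
$$\|P\|_E=\|P\|_{E_d}\qquad\text{for all }N\ge1\text{ and }P\in\mathcal W_N. \tag{15}$$
It exists because $E_k=E$, and $d\ge1$ because $E_0=\emptyset$.

*Step 1: a weight whose maximum lies outside $X_{d-1}$.* By the minimality of $d$, some $P_0=|x|^mp_0(\theta(x))\in\mathcal W_m$ satisfies $\|P_0\|_{E_{d-1}}<\|P_0\|_{E_d}$. Take $\eta>0$ small and $\beta<1/(2m)$ close to $1/(2m)$. Then $|x|(p_0(\theta(x))^2+\eta)^\beta$ is uniformly close to $|P_0|^{1/m}$ and satisfies the same strict inequality. It therefore attains its maximum over $E_d$ at a point $x_0\notin X_{d-1}$. Put
$$v_0(\xi)=\beta\log(p_0(\xi)^2+\eta)-\varepsilon|\xi-\theta(x_0)|^2+c_0,\qquad G_0(x)=\log|x|+v_0(\theta(x)),$$
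where $c_0$ is chosen so that $G_0(x_0)=0$. By Lemma 4, $\operatorname{cost}(v_0)<1$ for small $\varepsilon>0$. Moreover, $G_0<0$ on $E_d\setminus\{x_0\}$. Off the ray through $x_0$ this is due to the term containing $\varepsilon$, and along that ray $G_0$ is strictly increasing.

Take $W,g,\zeta,\alpha$ from Definition 6 at $x_0$, and define
$$h(x)=\log|x|-g(\theta(x)),\qquad x\ne0.$$
By (13), $h=0$ on $E_d\cap W$. Since $G_0\to-\infty$ at the origin, compactness gives $\gamma>0$ with $G_0\le-5\gamma$ on $E_d\setminus W$.

By (8) and (9), there is a polynomial $U>0$ on $S$ such that $v_1=\log U-g-v_0$ satisfies $\|v_1\|_S<\gamma$ and $\operatorname{cost}(v_0)+\operatorname{cost}(v_1)<1$. Thus
$$\operatorname{cost}(\log U-g)<1. \tag{16}$$
Consider $G=h+\log U\circ\theta=G_0+v_1\circ\theta$. It exceeds $-\gamma$ at $x_0$ and is at most $-4\gamma$ on $E_d\setminus W$. So its maximum over $E_d$ is attained at a point $x_1\in W$. Multiply $U$ by a positive constant to make this maximum zero. This preserves (16), and now
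$$U(\theta(x_1))=1,\qquad U\circ\theta\le1\ \text{ on }E_d\cap W,\qquad G\le-3\gamma\ \text{ on }E_d\setminus W. \tag{17}$$

*Step 2: flattening the maximum.* By (16), there are polynomials $q_N=(1+o(1))U^Ne^{-Ng}$ on $S$ with $\limsup(\deg q_N)/N<1$. Choose $\tau\in(0,1]$ and $\lambda>0$ so small that
$$\limsup_N\frac{\deg q_N}{N}+\tau\deg U<1-\lambda,\qquad\tau\log\frac{2e\|U\|_S}{\tau}<\gamma.$$
With $B_N$, $\chi_N$ and $\kappa$ from Lemma 5, set
$$P_N(x)=|x|^Nq_N(\theta(x))\,B_N\big(U(\theta(x))\big).$$
For large $N$, the polynomial multiplying $|x|^N$ has degree at most $(1-\lambda)N$. We also have
$$P_N=(1+o(1))\,e^{Nh}\chi_N(U\circ\theta)=(1+o(1))\,e^{NG}B_N(U\circ\theta), \tag{18}$$
where $o(1)$ is uniform in $x$. Hence (11), (12) and (17) give, for large $N$,
$$|P_N|\le2\ \text{ on }E_d\cap W,\qquad|P_N|\le e^{-2\gamma N}\ \text{ on }E_d\setminus W. \tag{19}$$
By (15), $|P_N|\le2$ on all of $E$.

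Let $V=\{\xi\in S:|U(\xi)-1|<\kappa\}$, an open neighborhood of $\theta(x_1)$ in $S$. By (11) and (18),
$$P_N=(1+o(1))\,e^{Nh}\qquad\text{on }\theta^{-1}(V). \tag{20}$$
Since $P_N$ is bounded on $E$, we have $h\le0$ on $E\cap\theta^{-1}(V)$. On this set, $P_N$ therefore converges pointwise to the indicator function of
$$Z=\{x\in E:\theta(x)\in V,\ h(x)=0\}.$$

Let $\varphi\in C(S)$ have support in $V$, and let $p$ be any polynomial. For large $N\in\Lambda$, the product $P_N\cdot(p\circ\theta)$ belongs to $\mathcal W_N$. So (14) gives
$$\Big|\int P_N\,(\varphi\circ\theta)\,d\mu\Big|\le2\|\varphi-p\|_S\|\mu\|.$$
Let $N\to\infty$ in $\Lambda$, using dominated convergence, and then let $p\to\varphi$. We obtain $\int_Z\varphi\circ\theta\,d\mu=0$. The map $\theta$ is a homeomorphism of $Z$ onto its image, with inverse $\xi\mapsto e^{g(\xi)}\xi$. Consequently
$$|\mu|(Z)=0. \tag{21}$$

*Step 3: $Z$ contains a neighborhood of $x_1$ in $E$.* Put $M=4\|\zeta\|_S+1$. By (J), there is $\delta_0\in(0,1)$ such that
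$$e_{\delta^{-\alpha/2}}(\zeta)\le\delta/4,\qquad\delta^{\alpha/2}<\lambda,\qquad\delta^\alpha\log(M/\delta)<\gamma\qquad(0<\delta<\delta_0). \tag{22}$$
The set
$$O=\{y\in E\cap W:\theta(y)\in V,\ |\zeta(\theta(y))|<\delta_0\}$$
is relatively open in $E$ and contains $x_1$. We claim that $\zeta\circ\theta=0$ on $O$.

Suppose instead that $y\in O$ and $\delta=|\zeta(\theta(y))|>0$. Let $q$ be $4/\delta$ times a best approximation to $\zeta$ of degree at most $\delta^{-\alpha/2}$. By (13) and (22),
$$|q\circ\theta|\le1\ \text{ on }E_d\cap W,\qquad|q(\theta(y))|\ge3,\qquad\|q\|_S\le M/\delta.$$
Put $\widetilde P_N=P_N\cdot(q\circ\theta)^{\lceil N\delta^\alpha\rceil}$. For large $N$, the second inequality in (22) shows that $\widetilde P_N\in\mathcal W_N$. The third, together with (19), shows that $\|\widetilde P_N\|_{E_d}\le2$. On the other hand, $h(y)\ge-\delta^\alpha$ by (13). So (20) gives
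$$|\widetilde P_N(y)|\ge(1+o(1))(3/e)^{N\delta^\alpha}\longrightarrow\infty.$$
This contradicts (15) and proves the claim.

By (13), it follows that $h=0$ on $O$. Thus $O\subset Z$, and $|\mu|(O)=0$ by (21). This is impossible, because $O$ is a nonempty relatively open subset of the support of $\mu$. □

*Proof of Theorem 2.* For a measure $\mu$ on $X$,
$$\iint K(x,y)\,d\mu(x)\,d\mu(y)=\sum_ja_j\Big|\int x^{\otimes j}\,d\mu(x)\Big|^2. \tag{23}$$
As in [1, Corollary 21], it follows that $\mu$ annihilates $\mathcal H_K$ exactly when it annihilates $\mathcal P_J$. So these two spaces have the same closure in $C(X)$. Also, $K$ is positive definite exactly when no nonzero finitely supported measure annihilates $\mathcal P_J$. Equivalently, $\mathcal P_J$ interpolates all data on finite subsets of $X$.

*Necessity.* Condition 1 follows from these remarks. For condition 2, restrict to a radial segment and apply (M). For condition 3, restrict to the union of a radial segment and its negative, take even and odd parts, and apply (M) to each.

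*Sufficiency.* Each of the classes (a)–(c) is closed under passing from $X$ to $X\cup(-X)$ or to $Y=X\cap(-X)$. In class (b), one multiplies the defining functions to treat the union. Section 3 therefore gives two facts:

- If $X$ contains no radial segment, then $X\cup(-X)$ is radially tame.
- If $Y$ contains no radial segment, then $Y$ is radially tame.

Let $\mu$ annihilate $\mathcal P_J$. Let $\mu^+$ and $\mu^-$ be the even and odd parts, under $x\mapsto-x$, of its restriction to $\mathbb R^n\setminus\{0\}$. Then $\mu^\pm$ satisfies (14) for every positive $N\in J^\pm$. Indeed, let $p\in\Pi_N$ be a monomial. If its degree has the parity of $N$, then $|x|^Np(\theta(x))\in\mathcal P_N$. Otherwise this function has parity opposite to that of $\mu^\pm$.

If $X$ is finite, condition 1 gives $\mu=0$. Suppose that $X$ is infinite. Then $J$ is infinite by condition 1. If $X$ contains a radial segment, the series $\sum1/j$ diverges over one of $J^\pm$. If it does not, $X\cup(-X)$ is radially tame and one of $J^\pm$ is infinite. In both cases, Theorem 9 shows that one of $\mu^\pm$ vanishes. Thus $\mu$ is even or odd away from the origin, and so it is carried by $Y$.

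If $Y$ is finite, condition 1 again gives $\mu=0$. If $Y$ is infinite, interpolation of even and odd data on large symmetric subsets of $Y$ shows that both $J^\pm$ are infinite. Either $Y$ is radially tame, or both series in condition 3 diverge. Theorem 9 gives $\mu^+=\mu^-=0$. So $\mu$ is concentrated at the origin and vanishes by condition 1. Density now follows from the Hahn–Banach and Riesz theorems. □

**Remark 10.** Finite sets are radially tame, so the same argument verifies condition 1 in the following cases:

- $J$ is infinite and $X\cap(-X)=\emptyset$;
- both $J^\pm$ are infinite, and $0\in J$ if $0\in X$.

The second case recovers the sufficient condition of [2, 3]. By the first, if $X$ belongs to one of the classes (a)–(c), lies in an open half-space bounded by a hyperplane through the origin, and has no radial segment, then *every nonpolynomial dot product kernel has a dense RKHS on $X$*.

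## 5. Approximation Error on Star-Like Surfaces

We identify a function $f$ on $X_Q$ with $\xi\mapsto f(e^{Q(\xi)}\xi)$ on $S$. Then $\mathcal P_N$ consists of the functions $e^{NQ}p$, where $p\in\Pi_N$ has the parity of $N$.

The width $\kappa$ in Lemma 5 does not depend on $N$. We can therefore cut $X_Q$ into finitely many layers and treat each layer with one homogeneous polynomial, working outward. This gives a nonconvex counterpart of the theorem in [8].

**Theorem 11.** *Let $Q$ be even and Dini smooth. There is an integer $m$, depending only on $Q$, with the following property. If $\Lambda$ is an infinite set of positive integers of the same parity, then every $f\in C(X_Q)$ of that parity is a uniform limit of sums of $m$ homogeneous polynomials with degrees in $\Lambda$.*

*Proof.* By (8) and (9), choose an even polynomial $U>0$ on $S$ with $\operatorname{cost}(\log U-Q)<1/2$. There are then polynomials $q_N=(1+o(1))U^Ne^{-NQ}$ of degree at most $N/2$ for large $N$. We may replace them by their even parts. Apply Lemma 5 with $\tau=1/(4+4\deg U)$, and put
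$$t_i=(1-\kappa)^{m-i}\|U\|_S,\qquad S_i=\{\xi\in S:U(\xi)\le t_i\},\qquad0\le i\le m. \tag{24}$$
Choose $m$ so large that $S_0=\emptyset$. Note that $S_m=S$.

Fix $\varepsilon>0$ and let $F_0=f$. Given $F_{i-1}$, choose a polynomial $p$ of the same parity with $\|F_{i-1}-p\|_S\le\varepsilon$. For large $N\in\Lambda$, the function
$$H_i=e^{NQ}q_N\,t_i^{-N}B_N(U/t_i)\,p=(1+o(1))\,\chi_N(U/t_i)\,p$$
belongs to $\mathcal P_N$ and differs from $\chi_N(U/t_i)F_{i-1}$ by at most $2\varepsilon$ on $S_i$. Fix such an $N$ with $2^{-N}\|F_{i-1}\|_S\le\varepsilon$, and put $F_i=F_{i-1}-H_i$.

The first bound in (11) gives $|F_i|\le|F_{i-1}|+2\varepsilon$ on $S_{i-1}$. The second gives $|F_i|\le3\varepsilon$ on $S_i\setminus S_{i-1}$. Hence $\|f-H_1-\dots-H_m\|_S\le3m\varepsilon$. □

When $Q$ is analytic, each step is exponentially accurate, and consecutive degrees need only differ by a constant factor.

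**Theorem 12.** *Let $Q$ be even and real analytic, and let $X=X_Q$. Suppose that $\sum_ja_jt^j$ has radius of convergence greater than $\max_X|x|^2$. Suppose also that, for some $A>1$, every interval $[N,AN]$ with $N\ge1$ contains both an even and an odd $j$ with $a_j\ge A^{-j}$. Then there are $c,C>0$ such that*
$$e_{C\log R}(f)-R^{-1}\ \le\ I(f,R)\ \le\ e_{c\log R}(f)+R^{-c} \tag{25}$$
*for all $R\ge C$ and all $f\in C(X)$ with $\|f\|_X\le1$.*

*Proof.* The elements of $\mathcal H_K$ are the functions $g(x)=\sum_j\sqrt{a_j}\,\langle T_j,x^{\otimes j}\rangle$ with tensors $T_j$ satisfying $\sum_j|T_j|^2<\infty$. The least such sum is $\|g\|_K^2$.

If $\|g\|_K\le R$, this series is holomorphic and $O(R)$ on a fixed complex ball containing $X$. Hence $g(e^{Q(\xi)}\xi)$ extends holomorphically, with bound $O(R)$, to a fixed complex neighborhood of $S$. By (B), $e_{C\log R}(g)\le R^{-1}$ for a suitable $C$. This proves the lower bound.

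For the upper bound, polarization shows that the symmetric tensor of $P\in\mathcal P_N$ has entries at most $e^N\max_{|x|=1}|P(x)|$ in absolute value. So, for $N\in J$,
$$\|P\|_K\le a_N^{-1/2}(e\sqrt n)^N\max_{|x|=1}|P(x)|. \tag{26}$$

Choose $\rho>1$ with $Q\in\mathcal A_\rho$. By (8), choose an even polynomial $U>0$ on $S$ such that $v=\log U-Q$ satisfies $\|v\|_\rho\le(\log\rho)/8$. For this $U$, define $\tau$, $m$, $t_i$ and $S_i$ as in the preceding proof.

Let $F_{i-1}\in\mathcal A_\rho$ be even or odd, and let $N\ge4+4\deg U$ have the same parity. Since $e_{N/2}(F)\le\rho^{-N/2}\|F\|_\rho$ for every $F\in\mathcal A_\rho$, there is $p\in\Pi_{N/2}$ of that parity with
$$\|F_{i-1}e^{Nv}-p\|_S\le\rho^{-3N/8}\|F_{i-1}\|_\rho.$$
Put
$$H_i=e^{NQ}p\,t_i^{-N}B_N(U/t_i)=e^{-Nv}p\,\chi_N(U/t_i)\in\mathcal P_N,\qquad F_i=F_{i-1}-H_i.$$
Using (11) as before, we get
$$\|F_i\|_{S_i}\le\|F_{i-1}\|_{S_{i-1}}+(\rho^{-N/4}+2^{-N})\|F_{i-1}\|_\rho. \tag{27}$$
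The polynomial $e^{-NQ}H_i$ has degree at most $N$. By (12) and the inequality $\|q\|_\rho\le\rho^{\deg q}\|q\|_S$, there is a constant $C_1$ such that
$$\|e^{-NQ}H_i\|_S+\|F_i\|_\rho\le e^{C_1N}\|F_{i-1}\|_\rho. \tag{28}$$

Let $D\ge1$ be an integer, and let $F_0$ be the even or odd part of a best approximation to $f$ from $\Pi_D$ on $S$. Then $\|F_0\|_\rho\le2\rho^D$. Put $N_0=D$ and let $L\ge4+4\deg U$. At step $i$, use a degree $N_i\in[LN_{i-1},ALN_{i-1}]$ of the right parity with $a_{N_i}\ge A^{-N_i}$.

By (28), $\|F_i\|_\rho\le e^{C_2N_i}$ for $0\le i\le m$, with $C_2$ independent of $L$ and $D$. We can therefore fix $L$ so large that the last term of (27) is at most $e^{-D}/(2m)$ at every step.

Let $g$ be the sum of the polynomials $H_i$ for both parities. Then $\|f-g\|_X\le e_D(f)+e^{-D}$. Since $N_i\le(AL)^mD$, the bounds (26) and (28) give $\|g\|_K\le e^{C_3D}$. Taking $D=\lfloor(\log R)/C_3\rfloor$ proves the upper bound. □

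*Proof of Example 3.* The exponent set of (4) contains $0$ and infinitely many even and odd integers, and $\sum_{j\in J}1/j<\infty$. The first statement follows from Theorem 2 and Remark 10.

The exponents $2^k$ and $2^k+1$, $k\ge2$, satisfy the hypothesis of Theorem 12 with $A=5$, and the radius of convergence is $1$. By (25), $I(f,R)=O((\log R)^{-s})$ if and only if $e_D(f)=O(D^{-s})$. For noninteger $s$, the direct and inverse theorems on the sphere [15] identify the latter condition with $f\in C^s$. □

## 6. Positive Definite Kernels without Density

We first show that finite contact cannot be replaced by smoothness and the absence of radial segments. Without it, the full Müntz condition becomes necessary again.

**Example 13.** Let $J\subset\mathbb Z_+$ be any infinite set with $\sum_{j\in J}1/j<\infty$. There is a compact embedded $C^\infty$ arc $X\subset\mathbb R^2\setminus\{0\}$, meeting each line through the origin at most once, with the following property. Every kernel (1) on $X$ with exponent set $J$ is positive definite, and its RKHS is not dense in $C(X)$.

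*Proof.* Positive definiteness on such an arc follows from Remark 10. To disprove density we may assume that $0\in J$. Identify $\mathbb R^2$ with $\mathbb C$.

For a nondecreasing $C^\infty$ function $\psi:[1,2]\to[0,1/2)$, let $O_\psi\subset(1,2)$ be the open set on which $\psi$ is locally constant. Call $\psi$ a *staircase* if all its derivatives vanish at both endpoints and it takes infinitely many values on $O_\psi$ in each neighborhood of $1$. A rapidly convergent sum of smooth steps gives an example.

Call a formal series $\sum_{j\in J}f_j$, with $f_j\in\mathcal P_j$, *admissible* for a staircase $\psi$ if it converges at $te^{i\psi(t)}$ to a sum of modulus at most $1$ for every $t\in O_\psi$. Let $A(\psi)$ be the supremum of $|f_0|$ over admissible series. If $[a,b]\subset O_\psi$, the power series $\sum_jf_j(e^{i\psi(a)})t^j$ converges beyond $b$, hence uniformly on $[a,b]$. Thus (6) gives
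$$|f_j(e^{i\psi(a)})|\le C(a,b',b)\,(b')^{-j},\qquad a<b'<b. \tag{29}$$
In particular, $A(\psi)<\infty$.

Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\sigma'(0)>0$. For $c\in(1,2)$, put $\psi_k(t)=\psi(t)+2^{-k}\sigma(k(t-c))$. Then $\psi_k\to\psi$ in $C^\infty$, and $\psi_k$ is a staircase for large $k$. We claim that
$$\limsup_{k\to\infty}A(\psi_k)\le A(\psi). \tag{30}$$

Take series $\sum_jf_j^{(k)}$ admissible for $\psi_k$, along a subsequence on which $|f_0^{(k)}|$ tends to the left side of (30). Each interval $[a,b]\subset O_\psi\setminus\{c\}$ lies in $O_{\psi_k}$ for large $k$, so (29) holds there uniformly in $k$. For fixed $j$, choose $j+1$ such intervals on which $\psi$ has distinct values. A binary form of degree $j$ is determined by its values in $j+1$ pairwise nonparallel directions, stably under small changes of those directions. Hence $f_j^{(k)}$ is bounded in $\mathcal P_j$.

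Pass to a subsequence on which $f_j^{(k)}\to f_j$ for every $j$. By (29) and dominated convergence, $\sum_jf_j$ satisfies the admissibility condition on $O_\psi\setminus\{c\}$. If $c\in O_\psi$, it also does so at $c$, by continuity of a power series that converges beyond $c$. This proves (30).

Now start with any staircase and perform this perturbation successively at every rational $c\in(1,2)$. By (30), the $i$th step can be made to change $\psi$ by at most $2^{-i}$ in $C^i$ and to increase $A(\psi)$ by at most $2^{-i}$. The limit $\psi:[1,2]\to[0,1/2]$ is smooth, and all its derivatives vanish at the endpoints. It is strictly increasing, since its derivative is positive at every rational point of $(1,2)$.

Let $\Gamma=\{te^{i\psi(t)}:1\le t\le2\}$. Passing to the limit for each fixed polynomial, we obtain a constant $A$ with
$$|P(0)|\le A\|P\|_\Gamma,\qquad P\in\mathcal P_J. \tag{31}$$
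The space $\mathcal P_J$ is invariant under rotations and dilations, so (31) also holds on $\Gamma'=3e^{i}\Gamma$.

Extend $\psi$ by $\psi(t)=1+\psi(t/3)$ on $[3,6]$ and by a strictly increasing smooth step on $[2,3]$. The arc $X=\{te^{i\psi(t)}:1\le t\le6\}$ contains $\Gamma$ and $\Gamma'$, and meets each line through the origin at most once. Suppose that $P\in\mathcal P_J$ is within $\varepsilon$ of $0$ on $\Gamma$ and within $\varepsilon$ of $1$ on $\Gamma'$. Applying (31) to $P$ and to $P-1$ gives $1\le2A\varepsilon$. So $\mathcal P_J$ is not dense in $C(X)$. □

The Dini condition is exact within the scale of moduli of continuity. The next construction places, at a dense set of points, the kind of inward singularity that obstructs approximation on nonconvex surfaces (compare [11, 12]).

**Example 14.** Let $\omega$ be a concave modulus of continuity with $\int_0^1\omega(u)\,du/u=\infty$. There is a $\pi$-periodic $C^1$ function $Q$, whose derivative has modulus of continuity $O(\omega)$, such that the curve
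$$X=\{e^{Q(t)}(\cos t,\sin t):t\in\mathbb R\}$$
carries a positive definite dot product kernel whose RKHS is not dense in $C(X)$.

*Proof.* Let $\Omega(u)=\int_0^{|u|}\omega$, let $(t_k)_{k\ge1}$ be dense in $\mathbb R$, and put
$$Q(t)=\sum_{k\ge1}2^{-k}\,\Omega(\sin(t-t_k)).$$
This function has the stated smoothness. Write $\Delta_uQ(t)=Q(t+u)+Q(t-u)-2Q(t)$. Since $\Omega$ is convex, each function $\Omega(\sin(\cdot-t_k))$ has second differences at least $-\omega(1)\min(u^2,4)$. At $t_k$, its second difference is $2\Omega(\sin u)$. By the concavity of $\omega$, there are constants $c_k>0$ with
$$\Delta_uQ(t_k)\ge c_k\,u\,\omega(u)\,\mathbf 1_{\{u\le1\}}-\omega(1)\min(u^2,4),\qquad u>0. \tag{32}$$

Let $x_k\in X$ correspond to $t_k$, and let $P\in\mathcal P_N$ satisfy $\|P\|_X\le1$. The trigonometric polynomial $p(z)=P(\cos z,\sin z)$ has degree at most $N$, and $|p|\le e^{-NQ}$ on $\mathbb R$. The Poisson inequality gives
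$$\log|p(t+iy)|\le N|y|-\frac N\pi\int_{\mathbb R}\frac{|y|\,Q(u)}{(t-u)^2+y^2}\,du,\qquad y\ne0.$$
Average this over the circle of radius $r$ about $t_k$. Since $\log|p|$ is subharmonic,
$$\log|P(x_k)|\le N\Big(r-\int_0^\infty\Delta_uQ(t_k)\,w_r(u)\,du\Big).$$
Here the averaged Poisson kernel $w_r$ is an even probability density, comparable to $r/u^2$ for $|u|\ge2r$. By (32), the integral is at least
$$c_k'\,r\int_{2r}^1\frac{\omega(u)}u\,du-Cr$$
with $c_k'>0$. This exceeds $2r$ for some small $r=r_k$. Therefore
$$|P(x_k)|\le e^{-r_kN}\|P\|_X,\qquad P\in\mathcal P_N. \tag{33}$$

We now construct exponents $j_i$ and finitely supported measures $\mu_i$ on the dense set $\mathcal D=\{x_k:k\ge1\}$, such that $\mu_i$ annihilates $V_i=\mathcal P_{j_0}+\dots+\mathcal P_{j_i}$. Let $j_0=0$, and let $\mu_0$ be the difference of two distinct unit point masses on $\mathcal D$.

Given $\mu_i$, choose a finite set $F\subset\mathcal D$ that contains its support and satisfies $\|v\|_X\le2\|v\|_F$ for all $v\in V_i$. Let $0<\varepsilon\le1/4$. By (33), there is $j_{i+1}>j_i$, of parity opposite to $j_i$, with $\|P\|_F\le\varepsilon\|P\|_X$ for all $P\in\mathcal P_{j_{i+1}}$. For such $P$ and $v\in V_i$,
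$$\|P\|_X\le\|v+P\|_X+2\|v\|_F\le3\|v+P\|_X+2\varepsilon\|P\|_X.$$
Hence $\|P\|_X\le6\|v+P\|_X$, and
$$\Big|\int(v+P)\,d\mu_i\Big|=\Big|\int P\,d\mu_i\Big|\le6\varepsilon\|\mu_i\|\,\|v+P\|_X.$$

Some finite subset of $\mathcal D$ norms $V_{i+1}$ up to a factor $2$. By the Hahn–Banach theorem, there is a measure on this subset, of norm at most $12\varepsilon\|\mu_i\|$, that agrees with $\mu_i$ on $V_{i+1}$. Subtract it from $\mu_i$ to obtain $\mu_{i+1}$. Choosing $\varepsilon$ small enough ensures $\|\mu_{i+1}-\mu_i\|\le2^{-i-1}$.

The measures $\mu_i$ converge in norm. Their limit has norm at least $1$ and annihilates $\mathcal P_J$, where $J=\{j_0,j_1,\dots\}$. So no kernel (1) with this exponent set has a dense RKHS on $X$. Every such kernel is positive definite by Remark 10. □

The exponents in Example 14 may grow very fast, whereas Example 13 applies whenever Müntz's condition fails. This leaves the following question open.

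**Problem 15.** For which sets $J$ is $\mathcal P_J$ dense in $C(X_Q)$ for every even Lipschitz function $Q$? In particular, is this true for the exponents of (4)?
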